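\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Reentrant Metastability of the $O(2)$ Model and Polynomial Relaxation of Mean-Field $O(n)$ Ferromagnets for $n\geq3$}
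\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how the Poincar\'e constant of a ferromagnetic $O(n)$ model in zero field depends on the temperature. For $n=2$ it can alternate any finite number of times between linear and exponential growth in the number $N$ of spins. Up to a common rescaling, any two disjoint compact sets of positive inverse temperatures can be prescribed as slow and fast. This occurs with equal couplings on graphs of bounded degree, even on expanders whose energy has no local minima other than the ground states. It also occurs on dense graphs at inverse temperatures of order $1/N$. For $n\geq3$, in contrast, the Poincar\'e constant at inverse temperature $b/N$ is at most $N^{C_n(1+b^2)}$ on every graph with $N\geq\max(2,64b^2)$ vertices. The same distinction between polynomial and exponential growth holds for the Log-Sobolev constant.
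\end{abstract}

\section{Introduction and Main Results}

Poincar\'e and Log-Sobolev constants measure how long a Langevin diffusion takes to forget its initial condition; see \cite{BGL} for background. For a ferromagnet one expects cooling to prolong this time, just as it strengthens the equilibrium correlations of Ising and planar spins \cite{Ginibre}. For the Glauber dynamics of the Ising model this expectation is a question of Peres \cite{LP}, which Nacu confirmed on cycles \cite{Nacu} and Kargin on complete graphs \cite{Kargin}. For continuous spins, Sieber \cite{Sieber} computed the temperature derivative of the Poincar\'e constant and deduced monotonicity for a class of one-dimensional measures. Applied to a single spin, this gave him an explicit bound for the $O(2)$ model at high temperature. In this article we ask how the constant of the interacting model depends on the temperature.

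Let $n\geq2$ and let $\sigma$ be the uniform probability measure on $S^{n-1}$. For a symmetric $N\times N$ matrix $J$ and a field $h\in(\R^n)^N$, set
\begin{equation*}
 \mu_{J,h}(dx)\propto\exp\Big(\tfrac12\ip{x}{Jx}+\ip hx\Big)\,\sigma^{\otimes N}(dx),\qquad \ip x{Jx}=\sum_{i,j}J_{ij}\,x_i\cdot x_j .
\end{equation*}
The \emph{Poincar\'e constant} $\alpha(\mu)$ of a probability measure $\mu$ is the least number such that
\begin{equation*}
 \var_\mu(f)\leq\alpha(\mu)\int|\nabla f|^2\,d\mu
\end{equation*}
for all smooth $f$. It is the relaxation time of the Langevin dynamics. For a finite simple graph $G$ with adjacency matrix $A$ we write $\alpha_\beta(G)=\alpha(\mu_{\beta A,0})$. In this case all couplings are equal and ferromagnetic, and there is no field.

Our first main result is that, for planar spins, exponential slowness at one temperature does not imply slowness at a lower one.

\begin{theorem}[Two components]\label{thm:two}
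Let $n=2$ and let $S,F\subset(0,\infty)$ be disjoint compact sets. There are constants $\kappa,c,C>0$ and a sequence of graphs $G_N$, with $N\to\infty$ vertices and uniformly bounded degrees, such that for $\beta=\kappa b$
\begin{equation}\label{eq:main}
 \alpha_\beta(G_N)\geq e^{cN}\quad(b\in S),\qquad\qquad cN\leq\alpha_\beta(G_N)\leq CN\quad(b\in F).
\end{equation}
With other constants, there is also a sequence of graphs, of unbounded degree, for which \eqref{eq:main} holds at $\beta=\kappa b/N$.
\end{theorem}

Taking for $S$ and $F$ two interlacing families of intervals, we obtain a ferromagnet that enters and leaves metastability as often as we like while it is cooled.

The mechanism is simple to describe. A ring of five ordered blocks has a metastable twisted state if its five bonds are about equally strong, and has none if one bond is much weaker than the others. We transmit the bonds through paramagnetic chains of different lengths. Every bond then strengthens on cooling, but the \emph{ratio} of two bonds can approximate any positive continuous function of the temperature.

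Our second main result shows that on the scale $\beta\asymp1/N$ nothing of this kind happens with three or more components, whatever the graph.

\begin{theorem}[Three or more components]\label{thm:three}
For each $n\geq3$ there is a constant $C_n$ with the following property. Let $N\geq2$ and let $J$ be symmetric, with non-negative entries, zero diagonal, and $\max_i\sum_jJ_{ij}^2\leq1/64$. Then
\begin{equation*}
 \alpha(\mu_{J,0})\leq N^{C_n(1+\|J\|_F^2)},\qquad \|J\|_F^2=\sum_{i,j}J_{ij}^2 .
\end{equation*}
\end{theorem}

\begin{corollary}
Let $n\geq3$ and $b>0$. Every graph $G$ with $N\geq\max(2,64b^2)$ vertices satisfies $\alpha_{b/N}(G)\leq N^{C_n(1+b^2)}$.
\end{corollary}
\begin{proof}
For $J=bA/N$ each row has squared norm at most $b^2/N$, and so $\|J\|_F^2\leq b^2$.
\end{proof}

Here $b$ may lie arbitrarily deep in the ordered phase, and no regularity or expansion of $G$ is assumed.

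Finally, the metastable states in Theorem~\ref{thm:two} need not be visible in the energy $H(\theta)=-\sum_{\{i,j\}\in E(G)}\cos(\theta_i-\theta_j)$. We call a critical point of a function \emph{stable} if the Hessian there is positive semidefinite. We call $G$ \emph{globally synchronizing} if the only stable critical points of $H$ are the constant configurations.

\begin{theorem}\label{thm:sync}
Let $0<\delta\leq1/5$. The bounded-degree graphs in Theorem~\ref{thm:two} can be chosen so that all eigenvalues of their simple random walk, apart from a simple eigenvalue $1$, lie in $[-\delta,\delta]$. They are then globally synchronizing.
\end{theorem}

The constants now depend on $\delta$ as well, and these graphs are not regular.

Let us compare these results with earlier work. At high temperature, Bauerschmidt and Bodineau \cite{BB} proved bounds that are uniform in $N$. For mean-field systems, Bauerschmidt, Bodineau and Dagallier \cite{BBD} gave a criterion for such bounds in terms of the free energy. At low temperature, Becker and Menegaki \cite{BM} treated the complete graph. Twisted states are familiar from the Kuramoto model \cite{WSG}, and Cosco and Shapira \cite{CS} proved their metastability in the periodic $O(2)$ chain. Caputo, Ott and Shapira \cite{COS} showed that on a cycle the relaxation time is exponential in $\beta$ for $n=2$ and polynomial for $n\geq3$. Markdahl, Thunberg and Gon\c{c}alves \cite{MTG} proved that for $n\geq3$ the energy of a connected graph has no spurious local minima. Such landscape information gives fast mixing when $\beta$ is large in terms of the dimension \cite{LE,Capel}. Theorem~\ref{thm:three} uses it in a regime where entropy and energy are comparable, while Theorem~\ref{thm:sync} shows that the landscape alone does not control intermediate temperatures. Our theorems make no claim about the Ising model, and Theorem~\ref{thm:three} gives no polynomial bound on graphs of bounded degree at a fixed temperature.

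Section~\ref{sec:reduction} reduces the Poincar\'e constant to that of a low-dimensional measure and estimates the latter. Section~\ref{sec:proofs} proves Theorems~\ref{thm:two} and~\ref{thm:three}. We apply the construction to synchronizing networks in Section~\ref{sec:sync} and turn to the Log-Sobolev constant in Section~\ref{sec:lsi}.

\section{Reduction to Low Dimensions}\label{sec:reduction}

Matrices act on each of the $n$ spin components separately, $\|\cdot\|$ is the operator norm, and $J^\circ$ is $J$ with its diagonal set to zero. Note that $\mu_{J,h}=\mu_{J^\circ,h}$ and $\|J^\circ\|\leq2\|J\|$. The closed ball of radius $L$ about the origin is $B_L$.

The product formula for Bessel functions gives
\begin{equation*}
 \Lambda(h):=\log\int e^{h\cdot x}\,\sigma(dx)=\sum_{k\geq1}\log\big(1+|h|^2/j_k^2\big),
\end{equation*}
where the $j_k$ are the positive zeros of the Bessel function of order $n/2-1$. Hence $\nabla\Lambda(h)=\m(|h|)h/|h|$, where
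\begin{equation}\label{eq:m}
 \m'(u)>0,\qquad \big(\m(u)/u\big)'<0\quad(u>0),\qquad \m'(0)=1/n .
\end{equation}
The first inequality holds because $\m'$ is a variance. It follows that $0<\nabla^2\Lambda\leq1/n$. The Legendre transform $\Lambda^*$ is smooth on the open unit ball and tends to infinity at its boundary. It satisfies $\nabla^2\Lambda^*\geq n$, with equality at the origin. The \emph{mean-field free energy} of a coupling matrix $J$ is
\begin{equation*}
 \Phi_J(m)=\sum_i\Lambda^*(m_i)-\tfrac12\ip m{Jm},\qquad |m_i|<1 .
\end{equation*}
Its critical points are the solutions of $m_i=\nabla\Lambda((Jm)_i)$.

\subsection{Splitting the Interaction}

We begin with a case of the criterion of Helffer and Ledoux \cite{Ledoux}.

\begin{lemma}\label{lem:weak}
Put $\gamma=1/4$ if $n=2$ and $\gamma=1$ if $n\geq3$. If the largest eigenvalue $\lambda$ of $J^\circ$ is less than $\gamma$, then $\alpha(\mu_{J,h})\leq(\gamma-\lambda)^{-1}$ for every $h$.
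\end{lemma}
\begin{proof}
A single spin in an arbitrary field has spectral gap at least $\gamma$. For $n=2$ this is Sieber's bound $4$ on its Poincar\'e constant \cite[proof of Corollary 4.2]{Sieber}; see \cite{Demin} for the sharp constant. For $n\geq3$ let $\varphi(x)=h\cdot x$ and $\mathcal L=\Delta+\nabla\varphi\cdot\nabla$. Bochner's formula gives
\[
 \E(\mathcal Lf)^2=\E\big[|\nabla^2f|^2+(n-2+\varphi)|\nabla f|^2\big].
\]
Set $v=|\nabla f|$. Since $\Delta\varphi=-(n-1)\varphi$, integration by parts yields
\[
 (n-1)\E[\varphi v^2]=\E\big[2v\nabla v\cdot\nabla\varphi+v^2|\nabla\varphi|^2\big]\geq-\E|\nabla v|^2\geq-\E|\nabla^2f|^2 .
\]
Thus $\E(\mathcal Lf)^2\geq(n-2)\E|\nabla f|^2$, which is equivalent to a gap of at least $n-2$.

Now write the generator for $\mu_{J,h}$ as $\sum_i\mathcal L_i$, with $\mathcal L_i$ acting on the $i$th spin. Conditioning on the other spins gives $\E(\mathcal L_if)^2\geq\gamma\E|\nabla_if|^2$. For $i\neq j$, two integrations by parts give
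\[
 \E[\mathcal L_if\,\mathcal L_jf]=\E|\nabla_i\nabla_jf|^2-J_{ij}\E[\nabla_if\cdot\nabla_jf].
\]
Summing, we find $\E(\sum_i\mathcal L_if)^2\geq(\gamma-\lambda)\E|\nabla f|^2$.
\end{proof}

Large positive eigenvalues are removed by the Hubbard--Stratonovich transformation, in the spirit of \cite{BB,BBD,KLR}. For a function $U$ on $\R^d$, let $\alpha[U]$ denote the Poincar\'e constant of the probability measure proportional to $e^{-U(z)}dz$.

\begin{lemma}\label{lem:hs}
Let $J=J'+T^*T$, where $T:\R^N\to\R^k$ is non-zero, and suppose that $\alpha(\mu_{J',h})\leq\alpha_0$ for all $h$. For $z\in(\R^n)^k$ set
\begin{equation}\label{eq:U}
 U(z)=\tfrac12|z|^2-\log Z(T^*z),\qquad Z(h)=\int e^{\frac12\ip x{J'x}+\ip hx}\,d\sigma^{\otimes N}.
\end{equation}
Then
\[
 \frac{\alpha[U]-1}{\|T\|^2}\leq\alpha(\mu_{J,0})\leq\alpha_0+\alpha_0^2\|T\|^2\alpha[U].
\]
\end{lemma}
\begin{proof}
Let $x\sim\mu_{J,0}$ and $z=Tx+g$, with $g$ an independent standard Gaussian vector. Then $z$ has density proportional to $e^{-U}$, and the law of $x$ given $z$ is $\mu_{J',T^*z}$. Conditioning on $x$ and using the Poincar\'e inequalities for $g$ and $x$, we get $\alpha[U]\leq1+\|T\|^2\alpha(\mu_{J,0})$. For the other bound,
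\[
 \big|\nabla_z\E[f|z]\big|^2=\big|\cov(f,Tx\,|\,z)\big|^2\leq\alpha_0\|T\|^2\var(f|z)\leq\alpha_0^2\|T\|^2\,\E\big[|\nabla f|^2\big|z\big].
\]
Insert this into $\var(f)=\E\var(f|z)+\var(\E[f|z])$.
\end{proof}

\subsection{Poincar\'e Constants and Landscapes}

The next two lemmas are versions of classical low-temperature estimates \cite{HKS,MS}. We give proofs because we need uniformity in the potential. If $\pi\propto e^{-U}$ and $X$ is a vector field, expanding $\int|\nabla f+fX|^2d\pi\geq0$ gives
\begin{equation}\label{eq:hardy}
 \int|\nabla f|^2\,d\pi\geq\int f^2\big(\operatorname{div}X-X\cdot\nabla U-|X|^2\big)\,d\pi .
\end{equation}
Our measures have Gaussian tails, so no boundary terms arise at infinity.

\begin{defn}
Let $V$ be a smooth function on an open subset of $(\R^2)^K=\mathbb C^K$, invariant under $z\mapsto e^{i\vartheta}z$. A \emph{well} of $V$ is a circle $\{e^{i\vartheta}z_0\}$, $z_0\neq0$, of stable critical points at which the kernel of the Hessian is one-dimensional. We call $V$ \emph{monostable} if its stable critical points form a single well, and \emph{multistable} if it has at least two wells.
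\end{defn}

\begin{lemma}\label{lem:wells}
Let $\mathcal U$ be the class of smooth invariant functions $U$ on $\mathbb C^K$ with $|\nabla U(z)-z|\leq L$ everywhere. Let $V\in\mathcal U$. There are $\delta,c,C,M_0>0$ such that, for all $M\geq M_0$ and all $U\in\mathcal U$ with $\|U-V\|_{C^2(B_{4L})}\leq\delta$:
\begin{enumerate}
\item if $V$ is monostable, then $c\leq\alpha[MU]\leq C$;
\item if $V$ is multistable, then $\alpha[MU]\geq e^{cM}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi\propto e^{-MU}$. All critical points of $V$ lie in $B_L$. Around a well through $z_0$ consider the tube
\[
 \mathcal T=\{e^{i\vartheta}(z_0+y):\ y\perp iz_0,\ |y|<\rho\}.
\]
For small $\rho$, the variables $(\vartheta,y)$ are bi-Lipschitz coordinates on $\mathcal T$, and $y\mapsto V(z_0+y)$ is uniformly convex. If $\delta$ is small, so is $y\mapsto U(z_0+y)$.

\emph{Case 1.} In these coordinates $U$ does not depend on $\vartheta$. The Bakry--\'Emery criterion, tensorization and the bounded perturbation principle therefore bound the Poincar\'e constant of $\pi(\cdot\,|\,\mathcal T)$ by $C$.

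No point of $B_{3L}\setminus\mathcal T$ is a stable critical point of $V$. By compactness, this set is covered by finitely many open subsets of $B_{4L}$, on each of which there is a fixed unit vector $e$ with $\partial_eV>2c$ throughout or $\partial_e^2V<-2c$ throughout. For small $\delta$ the same holds for $U$ with $c$ in place of $2c$. Apply \eqref{eq:hardy} to the potential $MU$, taking $X=-e$ in the first situation, $X=-M(\partial_eU)e$ in the second, and $X=-z$ on $\{|z|>2L\}$. For $f$ supported in any one of these sets and large $M$, we obtain $\int|\nabla f|^2d\pi\geq c'M\int f^2d\pi$.

Together with $\mathcal T$ these sets cover $\mathbb C^K$. Choose a subordinate partition $\sum_j\chi_j^2=1$. Since $\sum_j|\nabla(\chi_jf)|^2=|\nabla f|^2+f^2\sum_j|\nabla\chi_j|^2$, every $f$ satisfies
\[
 \int f^2\,d\pi\leq\int_{\mathcal T}f^2\,d\pi+\frac CM\int\big(|\nabla f|^2+f^2\big)\,d\pi .
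\]
Applying this to $f$ minus its mean on $\mathcal T$ proves the upper bound. Taking $f=1$ shows that $\pi(\mathcal T)\geq1/2$, and hence $\int|z|^2d\pi\geq c$. As $\pi$ is centered, a coordinate function gives the lower bound.

\emph{Case 2.} Choose disjoint tubes around two wells. One of them has measure at most $1/2$. Let $f$ be a fixed cutoff supported in that tube and equal to $1$ where $|y|\leq\rho/2$, so that $\var_\pi(f)\geq\frac12\int f^2d\pi$. For some $a>0$ we have $V\geq V(z_0)+4a$ on the support of $\nabla f$, while $V\leq V(z_0)+a$ on a thinner tube. If $\delta\leq a$, this gives $\int|\nabla f|^2d\pi\leq Ce^{-aM}\int f^2d\pi$.
\end{proof}

\begin{lemma}\label{lem:connected}
Let $U\in C^1(\R^d)$ satisfy $|\nabla U(z)-z|\leq L$, where $L\geq d\geq1$. If every non-empty set $\{U\leq t\}$ is connected, then $\alpha[U]\leq(CL)^{6d}$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
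Let $\pi\propto e^{-U}$. For $X=-z/2$, the bracket in \eqref{eq:hardy} is at least $|z|^2/4-L|z|/2-d/2$. This is at least $L^2/4$ outside $B_{3L}$ and at least $-L^2$ everywhere. Thus
\begin{equation}\label{eq:tail}
 \int f^2\,d\pi\leq4\int|\nabla f|^2\,d\pi+5\int_{B_{3L}}f^2\,d\pi .
\end{equation}

Cover $B_{5L}$ by $\mathcal N\leq(11L^2)^d$ closed balls $D$ of radius $1/L$ centered in it. On each tripled ball $3D$ the oscillation of $U$ is at most $54$. Let $f_D$ be the Lebesgue mean of $f$ on $D$. Balls of radius at most $3$ satisfy the unweighted Poincar\'e inequality with an absolute constant. Consequently
\begin{equation}\label{eq:neighbors}
 |f_D-f_{D'}|^2\leq\frac C{|D|}\int_{3D}|\nabla f|^2\,dz\qquad\text{if }D\cap D'\neq\emptyset .
\end{equation}

Fix a ball $D_*$ containing a global minimizer of $U$, and let $D$ be a ball containing a point $z\in B_{3L}$. Since $|U(y)-U(0)-|y|^2/2|\leq L|y|$, the connected set $\{U\leq U(z)\}$ lies in $B_{5L}$. Hence $D$ is joined to $D_*$ by a chain of at most $\mathcal N$ successively intersecting balls, all of which meet this set. On their triples $U\leq U(z)+54$. Summing \eqref{eq:neighbors} along the chain, and using the Poincar\'e inequality on $D$, we obtain
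\[
 \int_D(f-f_{D_*})^2\,d\pi\leq C\mathcal N^2\int|\nabla f|^2\,d\pi .
\]
Now sum over $D$ and apply \eqref{eq:tail} to $f-f_{D_*}$. This gives $\alpha[U]\leq C\mathcal N^3$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{A Reentrant Free Energy}

In this subsection and the next, $n=2$ and $S,F$ are as in Theorem~\ref{thm:two}. We may assume that both are non-empty.

\begin{proposition}\label{prop:W}
There are $K\geq5$ and a positive definite symmetric $K\times K$ matrix $W$ with non-negative entries such that $\Phi_{bW}$ is multistable for $b\in S$ and monostable for $b\in F$.
\end{proposition}
\begin{proof}
We use the following fact twice. If a function is uniformly convex in some of its variables and has an interior minimum in them, then minimizing over these variables gives a bijection of critical points. By the Schur complement formula, the bijection preserves the index and nullity of the Hessian.

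\emph{Step 1: The pentagon.} For angles $\psi_1,\dots,\psi_5$ put
\[
 E_t(\psi)=-\sum_{k=1}^4\cos(\psi_{k+1}-\psi_k)-t\cos(\psi_1-\psi_5).
\]
We regard $E_t$ as a function on the four-dimensional torus of angles modulo a common rotation. There $E_0$ is a Morse function with exactly one local minimum. The function $E_1$ has non-degenerate local minima at $\psi_k=0$ and at $\psi_k=2\pi k/5$, because $\cos(2\pi/5)>0$. Fix $\tau>0$ such that both properties survive any perturbation whose first and second derivatives are at most $\tau$.

\emph{Step 2: The matrix.} Let $b_-$ and $b_+$ be the minimum and maximum of $S\cup F$. Put
\[
 w=3/b_-,\qquad s=1/b_+,\qquad r=r(b)=\frac{b}{2-bs}.
\]
The function $r$ is strictly increasing on $(0,b_+]$, so $r(S)$ and $r(F)$ are disjoint compact sets. By the Weierstrass theorem there is a polynomial $t$, of the form a square plus a positive constant, such that
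\begin{equation}\label{eq:t}
 \|E_{t(r)}-E_1\|_{C^2}\leq\tau/2\quad(b\in S),\qquad \|E_{t(r)}-E_0\|_{C^2}\leq\tau/2\quad(b\in F).
\end{equation}
By the theorem of Poincar\'e and P\'olya \cite[Section 2.24]{HLP}, a polynomial that is positive on $[0,\infty)$ has non-negative coefficients after multiplication by a high power of $1+r$. We can therefore choose $P(r)=(1+r)^p$ so that
\[
 P_1=\dots=P_4=P,\qquad P_5=tP
\]
all have the form $P_k(r)=\sum_ja_{kj}r^j$ with $a_{kj}\geq0$.

Let $\varepsilon>0$ be small. Take five \emph{core} sites, indexed modulo $5$, with diagonal entry $w$. For each $a_{kj}>0$, join core sites $k$ and $k+1$ by a chain of $\ell=j+2$ links, each of weight $u=(\varepsilon a_{kj})^{1/\ell}$. Every chain has its own $\ell-1$ interior sites, with diagonal entry $s$. All other entries vanish. This defines $W$, which is positive definite for small $\varepsilon$. Below, $o(1)$ refers to $\varepsilon\to0$, and all estimates are uniform in $b\in S\cup F$.

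\emph{Step 3: Eliminating the chains.} Consider a chain with end values $y_0=m$ and $y_\ell=m'$ in the closed unit disc. Its contribution to the minimum of $\Phi_{bW}$ over the interior sites is
\[
 \chi(m,m')=\min_{y_1,\dots,y_{\ell-1}}\bigg\{\sum_{j=1}^{\ell-1}\Big(\Lambda^*(y_j)-\frac{bs}2|y_j|^2\Big)-bu\sum_{j=1}^\ell y_{j-1}\cdot y_j\bigg\}.
\]
As $bs\leq1$, the problem is uniformly convex for small $u$. By the implicit function theorem, the minimizer is smooth in $(u,b,m,m')$, and it vanishes at $u=0$. Define $Y_j$ by $\partial y_j/\partial m'=u^{\ell-j}Y_j$. Differentiating the critical point equations gives
\[
 Y_j=b\big(\nabla^2\Lambda^*(y_j)-bs\big)^{-1}\big(u^2Y_{j-1}+Y_{j+1}\big),\qquad Y_0=0,\quad Y_\ell=I.
\]
At $u=0$ this is the invertible triangular system $Y_j=rY_{j+1}$. Thus $Y_1$ extends smoothly to $u=0$, where it equals $r^{\ell-1}I$. Since $\partial_m\chi=-buy_1$, we have $\partial_{m'}\partial_m\chi=-bu^\ell Y_1$. Integrating in $m$ and $m'$ from the origin, where $\chi=0$, yields
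\[
 \chi(m,m')=\chi(m,0)+\chi(0,m')-bu^\ell\big(r^{\ell-1}m\cdot m'+O(u)\big).
\]
The error is measured in $C^2$. The first two terms are radial and are $O(u)$ in $C^2$.

Summing over the chains leaves the following function of the core variables:
\begin{equation}\label{eq:reduced}
 \widetilde\Phi(m)=\sum_{k=1}^5g_k(m_k)-\varepsilon br\bigg(\sum_{k=1}^5P_k(r)\,m_k\cdot m_{k+1}+o(1)\bigg).
\end{equation}
Here each $g_k$ is radial and equals $g+o(1)$, with $g(m)=\Lambda^*(m)-bw|m|^2/2$. Both errors are in $C^2$.

\emph{Step 4: Eliminating the moduli.} Since $bw>2$, the origin is an unstable critical point of $g$. By \eqref{eq:m}, the remaining critical points form one circle $|m|=\rho_b$, where $\rho_b=\m(bw\rho_b)$. On this circle the second radial derivative is $1/\m'(v)-v/\m(v)>0$, with $v=bw\rho_b$.

The fixed point equation confines all critical points of $\widetilde\Phi$ to a compact subset of the product of open discs, independent of $\varepsilon$. At a stable one, therefore, $|m_k|=\rho_b+o(1)$ for every $k$. Write $m_k=\rho_ke^{i\psi_k}$ and restrict each $\rho_k$ to a small fixed interval around $\rho_b$. There $\widetilde\Phi$ is uniformly convex in $\rho$, with an interior minimizer $\rho_k(\psi)=\rho_b+o(1)$. Let $\widetilde E(\psi)$ be the minimum.

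The $g_k$ do not depend on $\psi$, so $\partial_\rho\partial_\psi\widetilde\Phi=O(\varepsilon)$. It follows that $\nabla\widetilde E=\partial_\psi\widetilde\Phi$ and $\nabla^2\widetilde E=\partial_\psi^2\widetilde\Phi+O(\varepsilon^2)$. By \eqref{eq:reduced}, the first and second derivatives of
\[
 \frac{\widetilde E}{\varepsilon\,b\,r\,P(r)\rho_b^2}-E_{t(r)}
\]
are $o(1)$. Fix $\varepsilon$ so small that they are at most $\tau/2$. The claim now follows from \eqref{eq:t} and Step 1.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

Fix $W$ as in Proposition~\ref{prop:W}, and replace each of its sites by a block of $M$ spins. Let $I_0=[K]\times[M]$, and let $\Pi$ be the $M\times M$ matrix with all entries $1/M$. We show that the dichotomy survives any perturbation of small operator norm, even one that involves additional spins.

\begin{proposition}\label{prop:robust}
There are $\eta,c,C,M_0>0$ such that the following holds for $M\geq M_0$ and $b\in S\cup F$. Let $J$ be a symmetric matrix indexed by a finite set containing $I_0$. Suppose that $\|J-bW\otimes\Pi\|\leq\eta$, where $W\otimes\Pi$ is extended by zero. Then
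\[
 \alpha(\mu_{J,0})\geq e^{cM}\quad(b\in S),\qquad\qquad cM\leq\alpha(\mu_{J,0})\leq CM\quad(b\in F).
\]
\end{proposition}
\begin{proof}
Let $\eta\leq1/16$ and $R=(J-bW\otimes\Pi)^\circ$. Then $\|R\|\leq2\eta\leq1/8$, and Lemma~\ref{lem:weak} gives $\alpha(\mu_{R,h})\leq8$ for all $h$. Put $Q=(bW)^{1/2}$, and let $\bar x\in\mathbb C^K$ be the vector of block averages. We apply Lemma~\ref{lem:hs} with $Tx=\sqrt M\,Q\bar x$ and rescale $z$ by $\sqrt M$. The result is
\begin{equation}\label{eq:sandwich}
 \frac{M\alpha[MU]-1}{\|Q\|^2}\leq\alpha(\mu_{J,0})\leq8+64\|Q\|^2M\alpha[MU],
\end{equation}
where
\[
 U(z)=\frac{|z|^2}2-\frac1M\log\int e^{\ip hx}\,d\mu_{R,0}.
\]
The field $h$ equals $(Qz)_k$ on block $k$ and vanishes outside $I_0$.

For $R=0$, the function $U$ is $V_b(z)=|z|^2/2-\sum_k\Lambda((Qz)_k)$. The critical points of $V_b$ are the points $Qm$ with $m$ critical for $\Phi_{bW}$. Let $\Sigma>0$ be the block diagonal matrix with blocks $\nabla^2\Lambda((Qz)_k)$. The two Hessians are then $I-Q\Sigma Q$ and $\Sigma^{-1}-Q^2$. Both have the inertia of $I-\Sigma^{1/2}Q^2\Sigma^{1/2}$. Hence $V_b$ is multistable on $S$ and monostable on $F$. Both $U$ and $V_b$ belong to the class $\mathcal U$ with $L=(Kb_+\|W\|)^{1/2}$.

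We claim that
\begin{equation}\label{eq:C2}
 \|\nabla^2U(z)-\nabla^2V_b(z)\|\leq C\eta(1+|z|).
\end{equation}
All expectations in the proof of this claim refer to $\mu_{R,h}$. We have $\nabla^2U=I-MQ\cov(\bar x)Q$. Take a unit vector $a\in(\R^2)^K$ and extend it to $I_0$ as a constant on each block. Set
\[
 Y=\sum_{i\in I_0}a_i\cdot x_i=M\ip a{\bar x},\qquad Y'=\sum_{i\in I_0}a_i\cdot\nabla\Lambda\big(h_i+(Rx)_i\big).
\]
The $i$th term of $Y'$ is the conditional mean of $a_i\cdot x_i$ given the other spins. Therefore
\begin{equation}\label{eq:cov}
 \cov(Y,Y-Y')=\sum_{i\in I_0}\E\Big[a_i\cdot\nabla^2\Lambda\big(h_i+(Rx)_i\big)a_i\Big].
\end{equation}
Since $|\nabla Y|^2\leq M$ and $|\nabla Y'|^2\leq\eta^2M$, the Poincar\'e inequality gives $|\cov(Y,Y')|\leq8\eta M$.

The Poincar\'e inequality also gives $\cov(x)\leq8$ in every field. As the mean of $x$ vanishes in zero field, it follows that $|\E x|\leq8|h|$. Thus
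\[
 \sum_{i\in I_0}\E|(Rx)_i|^2\leq|R\,\E x|^2+16\sum_{i\in I_0}\sum_jR_{ij}^2\leq C\eta^2M(1+|z|^2).
\]
The function $\nabla^2\Lambda$ is Lipschitz, because spins are bounded. By Cauchy--Schwarz, the right side of \eqref{eq:cov} therefore differs from $M\ip a{\Sigma a}$ by at most $C\eta M(1+|z|)$. This proves \eqref{eq:C2}.

Both $U$ and $V_b$ vanish at the origin together with their gradients, so $\|U-V_b\|_{C^2(B_{4L})}\leq C\eta$. For small $\eta$, Lemma~\ref{lem:wells} and \eqref{eq:sandwich} give the asserted bounds. The constants can be chosen uniformly in $b$, since $S$ and $F$ are compact and $b\mapsto V_b$ is continuous in $C^2(B_{4L})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use Friedman's theorem \cite{Friedman} in the following form. For every $d\geq3$ and every sufficiently large even $M$, there is a simple $d$-regular graph on $[M]$ whose adjacency matrix is within $3\sqrt d$ of $d\Pi$ in operator norm.

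Let $D$ be large. For each $k\leq l$ with $W_{kl}>0$, choose such a graph of degree $\lfloor DW_{kl}\rfloor$. Join $(k,i)$ to $(l,j)$ whenever $i$ and $j$ are adjacent in it. The resulting simple graph $G^0$ on $I_0$ has degrees at most $CD$, and its adjacency matrix satisfies
\begin{equation}\label{eq:sparse}
 \|A^0/D-W\otimes\Pi\|\leq C/\sqrt D ,
\end{equation}
with $C$ depending only on $W$. Fix $D$ with $b_+C/\sqrt D\leq\eta$. Proposition~\ref{prop:robust}, applied to $J=bA^0/D$, proves \eqref{eq:main} with $\kappa=1/D$ and $N=KM$.

For the second sequence, let $p=1/\max_{k,l}W_{kl}$. Join distinct vertices in blocks $k$ and $l$ independently with probability $pW_{kl}$. A symmetric $N\times N$ matrix whose entries above the diagonal are independent, centered and bounded, and whose diagonal is bounded, has norm $O(\sqrt N)$ with high probability \cite[Section 4.4]{Vershynin}. Hence some realization satisfies $\|A/(pM)-W\otimes\Pi\|=O(M^{-1/2})$. Proposition~\ref{prop:robust} now applies at $\beta=b/(pM)=(K/p)\,b/N$.
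\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

Let $n\geq3$. The proof rests on the following lemma, which we prove at the end of this section.

\begin{lemma}\label{lem:benign}
Let $N\geq2$ and let $J$ be symmetric and irreducible, with non-negative entries and zero diagonal. Then every non-empty set $\{\Phi_J\leq t\}$ is connected.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By tensorization we may assume that $J$ is irreducible; an isolated spin has Poincar\'e constant $1/(n-1)$. Put $\mathsf s=\|J\|_F^2\leq N/64$.

\emph{Step 1: Splitting.} Write $J=J_+-J_-+R$, where $J_+$, $-J_-$ and $R$ are the spectral parts of $J$ on $(\frac18,\infty)$, $(-\infty,-\frac18)$ and $[-\frac18,\frac18]$. As quadratic forms, $J_\pm\geq0$ and $J_++J_-\leq8J^2$. Consequently
\begin{equation}\label{eq:split}
 (J_++J_-)_{ii}\leq\tfrac18,\qquad\tr(J_++J_-)\leq8\mathsf s,\qquad k:=\operatorname{rank}J_+\leq64\mathsf s .
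\end{equation}
Let $J'=R-J_-$. Since $J'_{ii}=-(J_+)_{ii}$, we have $(J')^\circ\leq1/4$. Lemma~\ref{lem:weak} gives $\alpha(\mu_{J',h})\leq2$ for all $h$, which settles the case $k=0$. Otherwise write $J_+=T^*T$ with $T:\R^N\to\R^k$, and note that $\|T\|^2\leq\sqrt N$. By Lemma~\ref{lem:hs},
\begin{equation}\label{eq:step1}
 \alpha(\mu_{J,0})\leq2+4\sqrt N\,\alpha[U],
\end{equation}
with $U$ given by \eqref{eq:U} on $\R^d$, $d=nk$.

\emph{Step 2: Mean-field approximation.} Define
\[
 \Psi(h)=\max_m\big\{\ip hm-\Phi_{J'}(m)\big\}.
\]
As $J'\leq1/8$, the function $\Phi_{J'}$ is uniformly convex. So the maximizer $m$ is unique, $\Psi$ is smooth, and $\nabla\Psi(h)=m$. The product measure $\nu=\mu_{0,J'm+h}$ has mean $m$. Expanding the interaction about $m$, we find
\[
 \log Z(h)-\Psi(h)=\log\E_\nu e^{\frac12\ip\xi{J'\xi}},\qquad\xi=x-m .
\]
By Jensen's inequality and \eqref{eq:split}, the right side is at least $-\frac12\tr J_+\geq-4\mathsf s$.

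For an upper bound, use $J'\leq R$, $|\xi_i|\leq2$ and $|R_{ii}|\leq(J_++J_-)_{ii}$. These give
\[
 \tfrac12\ip\xi{J'\xi}\leq\tfrac12\ip\xi{R^\circ\xi}+16\mathsf s,\qquad\|R^\circ\|\leq\tfrac14,\qquad\|R^\circ\|_F^2\leq\mathsf s .
\]
The $\xi_i$ are independent and centered, and $\nabla^2\Lambda\leq1$ implies $\E e^{\ip v\xi}\leq e^{|v|^2/2}$. Let $\xi'$ be an independent copy of $\xi$ and $g$ an independent standard Gaussian vector. The decoupling inequality \cite[Section 6.1]{Vershynin} states that $\E\phi(\ip\xi{R^\circ\xi})\leq\E\phi(4\ip\xi{R^\circ\xi'})$ for convex $\phi$. Therefore
\[
 \E e^{\frac12\ip\xi{R^\circ\xi}}\leq\E e^{2\ip\xi{R^\circ\xi'}}\leq\E e^{2|R^\circ\xi|^2}=\E e^{2\ip{R^\circ g}\xi}\leq\E e^{2|R^\circ g|^2}.
\]
The last term equals $\det(I-4(R^\circ)^2)^{-n/2}\leq e^{4n\mathsf s}$. We have shown that $|\log Z-\Psi|\leq(16+4n)\mathsf s$, uniformly in $h$. The bounded perturbation principle now gives
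\begin{equation}\label{eq:step2}
 \alpha[U]\leq e^{(32+8n)\mathsf s}\alpha[U_0],\qquad U_0(z):=\tfrac12|z|^2-\Psi(T^*z).
\end{equation}

\emph{Step 3: The landscape.} Completing the square restores the original ferromagnetic matrix:
\[
 U_0(z)=\min_m\Big\{\Phi_J(m)+\tfrac12|z-Tm|^2\Big\}.
\]
Thus $\{U_0\leq t\}$ is a union of closed balls whose centers fill out the set $T\{\Phi_J\leq t\}$. It is connected by Lemma~\ref{lem:benign}. Moreover $|\nabla U_0(z)-z|\leq\|T\|\sqrt N\leq nN$ and $d\leq nN$. Lemma~\ref{lem:connected} gives $\alpha[U_0]\leq(CnN)^{6d}$. Since $d\leq64n\mathsf s$, the theorem follows from \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:benign}]
The sublevel sets of $\Phi_J$ are compact. If one of them split into two disjoint non-empty compact parts, each part would contain a local minimizer. It therefore suffices to show that the local minimizers form a connected set on which $\Phi_J$ is constant.

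Let $m\neq0$ be a local minimizer and let $I=\{i:m_i\neq0\}$. For $i,j\in I$ put $e_i=m_i/|m_i|$, $c_{ij}=e_i\cdot e_j$ and $w_{ij}=J_{ij}|m_i||m_j|$. The directions $e_i$ locally maximize $\sum_{i<j}w_{ij}c_{ij}$. Following \cite{MTG}, move each $e_i$ along the geodesic with velocity $v_i=v-(v\cdot e_i)e_i$, and sum the second variations over $v$ in an orthonormal basis of $\R^n$. This gives
\[
 0\geq\sum_v\sum_{i<j}w_{ij}\Big(2v_i\cdot v_j-c_{ij}\big(|v_i|^2+|v_j|^2\big)\Big)=2\sum_{i<j}w_{ij}(1-c_{ij})(n-2-c_{ij}).
\]
As $n\geq3$, it follows that $c_{ij}=1$ whenever $w_{ij}>0$. So the direction is constant on each connected component of $I$ in the graph of $J$.

Suppose that $I\neq[N]$. By irreducibility, some $i\notin I$ is adjacent to a component $I'$. A small common rotation of the vectors in $I'$ leaves $\Phi_J$ unchanged, and hence produces another local minimizer. Both minimizers satisfy $(Jm)_i=\nabla\Lambda^*(0)=0$. But a rotation that moves the direction of $I'$ changes $(Jm)_i$, a contradiction.

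Hence $m_i=\rho_ie$ for a single unit vector $e$, where $\rho_i=\m((J\rho)_i)>0$ for all $i$. This equation has at most one positive solution. Indeed, if $\rho,\rho'$ are two of them and $\theta=\max_i\rho_i/\rho_i'>1$, then \eqref{eq:m} gives
\[
 \rho_i\leq\m\big(\theta(J\rho')_i\big)<\theta\rho_i'\qquad\text{for every }i,
\]
contrary to the definition of $\theta$. Finally, $\rho_i<(J\rho)_i/n$ for all $i$. The Hessian $n-J$ of $\Phi_J$ at the origin is therefore not positive semidefinite, and the origin is not a local minimizer.

The set of local minimizers is thus either $\{0\}$ or the sphere $\{(\rho_ie)_i:e\in S^{n-1}\}$, as required.
\end{proof}

\section{Application: Globally Synchronizing Networks}\label{sec:sync}

We return to $n=2$. Expansion is known to imply global synchronization, by work of Abdalla et al.\ \cite{ABKSST}; McRae \cite{McRae} gave a criterion in terms of the normalized Laplacian. We include a proof of the weak form that we need.

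\begin{lemma}\label{lem:sync}
Let $P$ be the transition matrix of simple random walk on $G$. If all its eigenvalues, apart from a simple eigenvalue $1$, lie in $[-\frac15,\frac15]$, then $G$ is globally synchronizing.
\end{lemma}
\begin{proof}
Let $x_i=e^{i\theta_i}$ be a stable critical point of $H$. Means and norms refer to the stationary law of $P$. After a rotation, the mean $m$ of $x$ is real and non-negative.

The Hessian of $H$ is the form $y\mapsto\sum_{\{i,j\}\in E(G)}\cos(\theta_i-\theta_j)(y_i-y_j)^2$. Testing it on $y=\cos\theta$ and $y=\sin\theta$ and adding gives $\sum\cos(\theta_i-\theta_j)\geq\sum\cos^2(\theta_i-\theta_j)$. Hence
\[
 m^2+\tfrac15\geq\ip x{Px}\geq\tfrac12\big(1+\ip{x^2}{Px^2}\big)\geq\tfrac25,
\]
and so $m>2/5$. The gradient vanishes and the diagonal of the Hessian is non-negative, which means that $(Px)_i=\rho_ix_i$ with $\rho_i\geq0$. Thus
\[
 m|x_i-1|\leq|m-\rho_i|+|\rho_ix_i-m|\leq2|(Px)_i-m|.
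\]
It follows that $m\|x-1\|\leq\frac25\|x-m\|\leq\frac25\|x-1\|$, and therefore $x=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
We attach to $G^0$ a large expander of much smaller degree. It will dominate the energy landscape while remaining paramagnetic at the temperatures of interest.

Fix $d\geq3$ with $5/\sqrt d\leq\delta$. Let $G^0$ be the graph in \eqref{eq:sparse}, and let $\Delta\leq CD$ be its maximal degree. Give each of its vertices $q=d\Delta$ new neighbors of its own. On the $qKM$ new vertices place a $d$-regular graph from Friedman's theorem. Call the resulting graph $G$ and its adjacency matrix $A$. It has $N=(1+q)KM$ vertices, and its degrees are bounded independently of $M$.

The added edges form a matrix of norm at most $\sqrt q+d$. Hence
\[
 \|A/D-W\otimes\Pi\|\leq C_d/\sqrt D .
\]
For a large fixed $D$, Proposition~\ref{prop:robust} gives \eqref{eq:main} with $\kappa=1/D$.

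It remains to bound the spectrum of the matrix $A_{ij}(\deg i\,\deg j)^{-1/2}$, which is similar to $P$. The edges of $G^0$ contribute a matrix of norm at most $\Delta/q=1/d$. The stars contribute one of norm at most $(d+1)^{-1/2}$. The edges between new vertices contribute a positive semidefinite matrix of rank one, plus a matrix of norm at most $3/\sqrt d$. By Weyl's inequalities, every eigenvalue except the largest has modulus at most $5/\sqrt d\leq\delta$. Lemma~\ref{lem:sync} completes the proof.
\end{proof}

\section{The Log-Sobolev Constant}\label{sec:lsi}

Let $\varpi(\mu)$ be the least constant such that $\ent_\mu(f^2)\leq\varpi(\mu)\int|\nabla f|^2d\mu$ for all smooth $f$. For a single spin, $\varpi$ and $\alpha$ behave differently as $\beta\to\infty$ \cite{Sieber}. On the scales considered here they differ by at most a polynomial factor.

\begin{corollary}
In Theorems~\ref{thm:two} and~\ref{thm:sync}, the Log-Sobolev constant is at least $e^{cN}$ for $b\in S$ and at most $CN^2$ for $b\in F$. Theorem~\ref{thm:three} holds for $\varpi$ in place of $\alpha$, with a larger $C_n$.
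\end{corollary}
\begin{proof}
The lower bound follows from the general inequality $\varpi\geq2\alpha$. Let $p$ be the density of $\mu=\mu_{J,0}$ with respect to $\sigma^{\otimes N}$. Then $|\nabla\log p|^2\leq N\|J\|^2$ and $-\log p\leq N\|J\|$. The measure $\sigma^{\otimes N}$ has Log-Sobolev constant $2/(n-1)\leq2$ \cite{BGL}. Applying its inequality to $f\sqrt p$, we get
\[
 \ent_\mu(f^2)\leq4\int|\nabla f|^2\,d\mu+N\big(\|J\|+\|J\|^2\big)\int f^2\,d\mu .
\]
Rothaus's inequality \cite[Section 5.1]{BGL} states that $\ent_\mu(f^2)\leq\ent_\mu((f-\E f)^2)+2\var_\mu(f)$. Together these give
\[
 \varpi(\mu)\leq4+\big(2+N\|J\|+N\|J\|^2\big)\,\alpha(\mu).
\]
In our constructions $\|J\|$ is bounded, and in Theorem~\ref{thm:three} it is at most $\sqrt N$.
\end{proof}

\end{document}
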